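# Pauli error estimation without heralding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flammia and O'Donnell showed that the error rates of an $n$-qubit Pauli channel can be learned to precision $\epsilon$ in $\ell_\infty$ from $O(1/\epsilon^2)\log(n/\epsilon)$ nonadaptive, unentangled experiments. Each measurement may fail with probability $\nu\le 1/4$, provided failures are heralded. We show that heralding cannot be dropped. We consider *one-sided* detectors, which record a failure as a fixed one of their two outcomes. An experiment prepares a product state, uses the channel once, and reads each qubit once in a basis set beforehand. For every fixed, known $0<\nu<1$ and $n\ge \ln^5(1/\epsilon)/\nu$, we prove that the nonadaptive sample complexity is $(1/\epsilon)^{(4+2\nu)/(1-\nu)}$, up to factors polylogarithmic in $n/\epsilon$. The exponent therefore jumps from $2$ to above $4$ as soon as $\nu$ is positive.

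Adaptivity repairs this only in part. For $\nu\le 1/7$, two rounds bring the cost back to $1/\epsilon^2$ up to logarithmic factors. At $\nu=1/4$, any one prescribed error rate can still be estimated from $O(1/\epsilon^2)$ experiments. Estimating all of them takes $\Omega(1/\epsilon^{2.03})$ when $n\ge\log_2(1/\epsilon)$, even if each experiment depends on all earlier ones.

## 1 Introduction

Noise in a quantum device has to be characterized with the device's own imperfect detectors. The usual object to be learned is an $n$-qubit *Pauli channel*

$$\rho\mapsto\sum_{C\in\{0,1,2,3\}^n}p(C)\,\sigma_C\rho\,\sigma_C^\dagger ,$$

where the probability distribution $p$ lists the *Pauli error rates*. A learner achieves *precision $\epsilon$* if it outputs $\widehat p$ with $\|\widehat p-p\|_\infty\le\epsilon$.

Flammia and O'Donnell [FO21] solved this problem with $O(1/\epsilon^2)\log(n/\epsilon)$ unentangled experiments, all chosen in advance. Their guarantee survives if each detector independently outputs "?" with probability $\nu\le1/4$. Many detectors do not announce their failures, however. A lost photon looks like no photon, and a qubit that decays during readout looks like one that was in its ground state. Such errors are unheralded but one-sided, so one of the two outcomes can still be trusted. We ask how much of the guarantee of [FO21] extends to them.

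Our model is that of [FO21] with only the detector changed, and with arbitrary single-qubit states and bases allowed. In one *shot*, the learner picks a state $\rho_j$ and a unit vector $|\phi_j\rangle$ for each qubit $j$. She sends $\rho_1\otimes\cdots\otimes\rho_n$ through the channel once. Qubit $j$ is then measured with the two-outcome POVM

$$\text{click}:\ (1-\nu)|\phi_j\rangle\langle\phi_j|,\qquad \text{silent}:\ I-(1-\nu)|\phi_j\rangle\langle\phi_j| .$$

This is the heralded detector with "?" recorded as "silent". The *miss rate* $\nu$ is known.

All learners in this paper access the channel only through shots, and may be randomized. A learner uses $k$ *rounds* if her shots come in $k$ batches, each chosen from the outcomes of earlier batches. She is *nonadaptive* if $k=1$. There is no feedforward within a shot.

Our first result determines the cost of nonadaptive learning.

**Theorem 1.** *Fix $\bar\nu<1$. There is a constant $c_1=c_1(\bar\nu)$ such that the following holds for $0<\nu\le\bar\nu$ and $0<\epsilon\le1/c_1$. Put*

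$$a=\frac{4+2\nu}{1-\nu},\qquad \lambda=\frac{\nu n}{\ln(1/\epsilon)} .$$

- *If $\lambda\ge c_1$, then every nonadaptive learner that achieves precision $\epsilon$ with probability at least $2/3$ on all $n$-qubit Pauli channels uses at least*
$$\frac{(1/\epsilon)^{\,a-c_1\lambda^{-1/4}}}{\ln^{c_1}(1/\epsilon)}\quad\text{shots.}$$
- *For every $n$ and $0<\delta\le 1/2$, some nonadaptive learner achieves precision $\epsilon$ with probability at least $1-\delta$ using $O\big((1/\epsilon)^{\min\{a,\;2+c_1\lambda\}}\big)\cdot\log\frac{n}{\epsilon\delta}$ shots.*

When $\nu n\ge\ln^5(1/\epsilon)$, the term $c_1\lambda^{-1/4}$ costs only a constant factor, and the two bounds match up to polylogarithmic factors. Note that $a$ tends to $4$ as $\nu\to0$, whereas the exponent at $\nu=0$ is $2$. The theorem also locates the crossover. Apart from a factor $\log n$, the exponent is $2+o(1)$ when $\nu n=o(\log(1/\epsilon))$ and $a-o(1)$ when $\nu n=\omega(\log(1/\epsilon))$.

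For small miss rates, one extra round removes the loss.

**Theorem 2.** *Let $n\ge2$ and $0<\epsilon,\delta\le1/2$. Precision $\epsilon$ can be achieved with probability at least $1-\delta$ as follows.*

- *(a) If $\nu\le1/7$: with two rounds, $O(1/\epsilon^2)\cdot\big(\log n\log\frac1\epsilon+\log\frac1\delta\big)$ shots, and classical time $n^{O(\log(1/\epsilon))}\operatorname{polylog}(1/\delta)$.*
- *(b) If $\nu\le1/9$: with $O(\log n)$ rounds, $O(1/\epsilon^2)\cdot\log n\log\frac n{\epsilon\delta}$ shots, and classical time $\operatorname{poly}(n,1/\epsilon,\log(1/\delta))$.*

One might expect Theorem 2 to extend up to $\nu=1/4$, because throughout that range any single prescribed $p(B)$ can be estimated from $O(1/\epsilon^2)$ shots (§5.1). Our last result rules this out.

**Theorem 3.** *Let $\epsilon$ be sufficiently small and $n\ge\log_2(1/\epsilon)$. Consider a learner, with any number of rounds, that achieves precision $\epsilon$ with probability at least $2/3$ on all $n$-qubit Pauli channels.*

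- *If $\nu\ge1/4$, it uses $\Omega(1/\epsilon^{2.03})$ shots.*
- *If $\nu\ge0.24$, it uses $\Omega(1/\epsilon^{2.003})$ shots.*

The algorithm of [FO21] rests on the principle that Population Recovery (estimating all rates) costs only a logarithmic factor more than Individual Recovery (estimating one). For $0.24\le\nu\le1/4$, this principle fails with one-sided detectors.

The lower bounds also give entangling gates a polynomial advantage, whereas with ideal detectors they save at most a logarithmic factor [FO21]. Indeed, a CNOT can write the negation of each bit to be measured onto an ancilla. Exactly one of the two detectors should then click, so failures are heralded again.

### 1.1 Techniques

To estimate $p(B)$, the learner would like to orient every detector so that the error $B$ produces no click. Each click then proves that the actual error differs from $B$. In [FO21] this orientation is applied in post-processing, so one data set serves every $B$. With one-sided detectors it must be applied physically, before the shot.

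For Theorem 1 we center the channel at a uniformly random $B$. A nonadaptive learner orients about half of her detectors the wrong way. On those detectors, a few true deviations from $B$ are hidden among about $\nu n/2$ missed clicks. We bound what they reveal by an orthogonal expansion and Bernstein's inequality for polynomials. The remaining detectors expose each deviation with overall probability $(1-\nu)/3$, and this number determines the exponent.

For Theorem 2, orienting the detectors separately for each candidate would cost an extra factor $1/\epsilon$. We show that orienting them toward a random draw from $p$ itself gives bounded variance for all $B$ at once. The learner cannot sample from $p$, but a pilot round and a linear program supply a substitute.

For Theorem 3 we place many targets at the words of a random code. Each target has a cloud of nearby errors, which makes shots aimed elsewhere uninformative about it. A uniform background limits the value of shots aimed at it.

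### 1.2 Previous and related work

Population Recovery originates with Dvir, Rao, Wigderson and Yehudayoff [DRWY12]. For erasure probability $r>1/2$, Moitra and Saks [MS13] gave a polynomial-time algorithm, and Polyanskiy, Suresh and Wu [PSW17] showed that the optimal exponent is $2r/(1-r)$; see also [DOS17]. The exponent $a$ in the upper bound of Theorem 1 follows directly from [FO21] and [PSW17]: orient the detectors at random and treat silence as erasure. Our contribution there is that no nonadaptive choice of shots, and no use of the silent outcomes, does better.

The extremal function in Lemma 9 is taken from [PSW17]. Their lower bound concerns symmetric erasures and is stated for $n$ polynomial in $1/\epsilon$. We need very asymmetric erasures, and we treat polylogarithmic $n$.

O'Donnell and Sharma [OS25] extended [FO21] to depolarizing preparation and measurement noise. Their cost is exponential in $n^{1/3}$, and they give evidence that this is unavoidable in their model. One-sided errors can be symmetrized into that model, but Theorems 1 and 2 show that they admit a far better dependence on $n$. Flammia and Wallman [FW20] handle unknown preparation and measurement errors by repeating the channel within an experiment, which our model excludes.

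The lower bounds of [FOF23] and [COZ+23] concern the harder goals of diamond-norm and eigenvalue estimation, with ideal measurements. Trinh and Yu [TY24] show that adaptivity does not help Pauli channel learning when ideal entangled probes are available. Adaptivity is known to help in learning certain structured states [GQZ+26], while in state tomography detector noise can destroy its asymptotic advantage [AG26]. Here detector noise creates the advantage.

Flipping qubits before readout so that likely outcomes are reliably read is an established mitigation technique [TQ19, HBN21], and our tuned shots are an instance of it. The divergence averaging in §6 is standard in bandit lower bounds [ACFS02]. We know of no earlier lower bound beyond $\Omega(1/\epsilon^2)$ in the $\epsilon$-dependence of our problem.

## 2 Notation

Write $\Sigma=\{0,1,2,3\}$, and let $d(B,C)$ denote Hamming distance. Throughout,

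$$t=1-\nu,\qquad r=1-\frac t3,\qquad \kappa=\frac r{1-r}=\frac a2,\qquad \gamma=\frac{3\nu}{2t}.$$

If $B$ is a string on only some of the qubits, such as a prefix, then $p(B)$ is the marginal probability, and other notions refer to those qubits only. We set $0^0=1$.

The squared Hellinger distance is $\mathrm H^2(P,Q)=\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$. It is at least the squared total variation distance, is subadditive over products, and does not increase under randomized maps. Its $y$th summand is at most $P(y)+Q(y)$, and also at most $(P(y)-Q(y))^2/(P(y)+Q(y))$.

We use median-of-means in the following form. The mean of a random variable with second moment at most $v$, where $v\ge1$, can be estimated to within $\epsilon$ from $O(v/\epsilon^2)\log(1/\delta)$ samples, except with probability $\delta$.

## 3 Learning with one-sided detectors

We begin by making the problem classical. A *pair* is a two-element subset of $\Sigma$. In the *pair shot* $S=(S_1,\dots,S_n)$, the channel draws $C\sim p$. Then, independently for each $j$, detector $j$ clicks with probability $t$ if $C_j\in S_j$ and is silent otherwise. We write $Y_j\in\{0,1\}$ for the click indicator.

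**Lemma 4.** *Every pair shot is a shot. Conversely, any learner can be replaced by one that uses only pair shots, with the same numbers of shots and rounds and the same output distribution on every Pauli channel.*

*Proof.* Prepare the $+1$ eigenstate of $\sigma_b$, where $b\ne0$. Taking $|\phi\rangle$ to be this eigenstate realizes the pair $\{0,b\}$. Taking the orthogonal state realizes the complementary pair. This gives all six pairs.

In a general shot, the clicks are independent given $C$. A qubit with error $c$ clicks with probability $tx_c$, where $x_c=\langle\phi|\sigma_c\rho\sigma_c|\phi\rangle\in[0,1]$. Since $\sum_c\sigma_c\rho\sigma_c=2I$, we have $\sum_cx_c=2$. The vertices of the polytope $\{x\in[0,1]^4:\sum_c x_c=2\}$ are the indicator vectors of pairs. So there is a random pair that contains each $c$ with probability $x_c$. Drawing such a pair independently for each qubit simulates the shot. ∎

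From now on all shots are pair shots. Relative to a string $B$, qubit $j$ is *dark* if $B_j\notin S_j$ and *bright* otherwise. Let $N_B$ be the number of dark qubits that click.

Two ways of choosing shots will be useful. In a *random shot*, the $S_j$ are independent and uniform over all six pairs. In a shot *tuned to* $T\in\Sigma^n$, they are independent, and $S_j$ is uniform over the three pairs avoiding $T_j$. For letters $c\neq b$, exactly two pairs contain $c$ and avoid $b$. This gives:

**Fact 5.** *In a random shot, given $C$, the count $N_B$ has distribution $\mathrm{Bin}(d(B,C),1-r)$.*

For tuned shots we use the estimator of [FO21], with $Y_j/t$ standing in for the ideal readout bit:

$$G_B=\prod_{j=1}^n g_j,\qquad g_j=\begin{cases}1-\frac{3}{2t}Y_j&\text{if }B_j\notin S_j,\\[2pt] -\frac12+\frac3{2t}Y_j&\text{if }B_j\in S_j.\end{cases}$$

**Lemma 6.** *In a shot tuned to $T$, we have $\mathbf E[G_B]=p(B)$ and $\mathbf E[G_B^2]\le(1+\gamma)^n$. Moreover,*

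$$\mathbf E[G_B^2]\le(1+\gamma)^{d(B,T)}\cdot\mathop{\mathbf E}_{C\sim p}\big[(\tfrac12+\gamma)^{d(B,C)}\big].$$

*Proof.* Condition on $C$, so that the $g_j$ are independent. Given also $S_j$, the mean of $g_j$ is $1$ if $B_j$ and $C_j$ lie on the same side of the partition $\{S_j,\Sigma\setminus S_j\}$, and $-1/2$ otherwise. Its variance is $\frac{9\nu}{4t}\mathbf 1[C_j\in S_j]$.

The three pairs avoiding $T_j$ induce the three partitions of $\Sigma$ into pairs. Hence two distinct letters lie on the same side with probability $1/3$. Also $\Pr[C_j\in S_j]=\frac23\mathbf 1[C_j\ne T_j]$. Therefore

$$\mathbf E[g_j\mid C]=\mathbf 1[C_j=B_j],\qquad \mathbf E[g_j^2\mid C]=2^{-\mathbf 1[C_j\ne B_j]}+\gamma\,\mathbf 1[C_j\ne T_j].$$

The second quantity equals $(1+\gamma)^{\mathbf 1[B_j\ne T_j]}$ when $C_j=B_j$, and is at most $\frac12+\gamma$ otherwise. Multiply over $j$ and average over $C$. ∎

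## 4 Nonadaptive learners

In this section we prove Theorem 1. Implied constants depend only on $\bar\nu$.

### 4.1 The upper bound

Suppose one batch of shots estimates the marginal of any fixed prefix to within $\epsilon/4$, except with probability $\delta_0=\epsilon\delta/(16n)$. The branch-and-prune procedure of [FO21, §4.2] extends prefixes one letter at a time and keeps those with estimate at least $\epsilon/2$. It achieves precision $\epsilon$ provided the estimates are accurate for all one-letter extensions of prefixes of mass at least $\epsilon/4$. There are at most $16n/\epsilon$ such extensions, so it fails with probability at most $\delta$.

One way to get these estimates is to tune every shot to $0^n$. By Lemma 6, $O(e^{\gamma n}/\epsilon^2)\log(1/\delta_0)$ shots suffice, and $e^{\gamma n}=(1/\epsilon)^{3\lambda/(2t)}$. The other way uses random shots and the following result.

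**Theorem 7** ([PSW17], proof of Theorem 4, and Proposition 9). *Let $1/2<r<1$ and let $n,M\ge1$ be integers. There is $h:\{0,\dots,n\}\to\mathbb R$ with*

$$\max_{0\le k\le n}\big|\mathbf E\,h(\mathrm{Bin}(k,1-r))-\mathbf 1[k=0]\big|+\frac{\|h\|_\infty}{\sqrt M}\le M^{-(1-r)/(2r)}.$$

Take $M=\lceil(8/\epsilon)^{a}\rceil$. By Fact 5, $h(N_B)$ estimates $p(B)$ with bias at most $\epsilon/8$, and $\|h\|_\infty\le\epsilon\sqrt M/8$. By Hoeffding's inequality, $O(M\log(1/\delta_0))$ shots suffice. This proves the second part of Theorem 1.

### 4.2 Reduction to asymmetric erasures

Let $\pi$ be a distribution on $\{0,\dots,n\}$ and let $B\in\Sigma^n$. Define the channel $p_{\pi,B}$ as follows. Draw $k\sim\pi$ and a uniformly random $k$-element set $J\subseteq[n]$. For each $j\in J$, replace $B_j$ by an independent, uniformly random different letter. Thus $p_{\pi,B}(B)=\pi(0)$.

Let $a_k$ be the probability mass function of $\mathrm{Bin}(k,1-r)$, and $b_k$ that of $k+\mathrm{Bin}(n-k,\nu)$. Define a distribution on pairs of integers by

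$$P_\pi(i,u)=\sum_k\pi(k)\,a_k(i)\,b_k(u).$$

**Lemma 8.** *Suppose $\pi_+(0)-\pi_-(0)>2\epsilon$. A nonadaptive learner that achieves precision $\epsilon$ with probability at least $2/3$ uses at least $1/\big(9\,\mathrm H^2(P_{\pi_+},P_{\pi_-})\big)$ shots.*

*Proof.* Let $B$ be uniformly random. Someone who knows $B$ can distinguish $p_{\pi_+,B}$ from $p_{\pi_-,B}$ by looking at $\widehat p(B)$. So we can fix the learner's random seed in such a way that the total variation distance between the two transcripts, averaged over $B$, is at least $1/3$.

The shots are now fixed, and their outcomes are independent given $B$. By Jensen's inequality and subadditivity,

$$\frac19\le\sum_{\text{shots}}\ \mathop{\mathbf E}_B\,\mathrm H^2\big(\mathrm{law}_+(Y\mid B),\mathrm{law}_-(Y\mid B)\big)=\sum_{\text{shots}}\mathrm H^2\big(\mathrm{law}_+(B,Y),\mathrm{law}_-(B,Y)\big).$$

It remains to bound each term by $\mathrm H^2(P_{\pi_+},P_{\pi_-})$.

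Fix one shot. Given $J$, the variables $(B_j,Y_j)$ are independent across $j$. Each has one of four types, with the following probabilities.

| | dark, click | dark, silent | bright, click | bright, silent |
|---|---|---|---|---|
| $j\notin J$ | $0$ | $1/2$ | $t/2$ | $\nu/2$ |
| $j\in J$ | $t/3$ | $1/2-t/3$ | $t/6$ | $r/2$ |

In both rows, given the type, $B_j$ is uniform over the two letters consistent with it. Consider the probability vector

$$U=\tfrac1r\big(0,\ \tfrac12-\tfrac t3,\ \tfrac t6,\ \tfrac r2\big).$$

The second row equals $(1-r)(1,0,0,0)+rU$. The first row dominates $\nu U$ entrywise, so it equals $\nu U+tU'$ for some probability vector $U'$.

Now generate $Z\in\{\mathtt 0,\mathtt ?,\mathtt 1\}^n$ with coordinates independent given $J$:

- For $j\in J$, let $Z_j=\mathtt ?$ with probability $r$, and $Z_j=\mathtt 1$ otherwise.
- For $j\notin J$, let $Z_j=\mathtt ?$ with probability $\nu$, and $Z_j=\mathtt 0$ otherwise.

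Drawing the $j$th type from $U'$, $U$ or $(1,0,0,0)$ according as $Z_j$ is $\mathtt 0$, $\mathtt ?$ or $\mathtt 1$ reproduces the table. Hence $(B,Y)$ is obtained from $Z$ by a randomized map that does not depend on $\pi$.

The law of $Z$ is permutation invariant. So $Z$ can in turn be generated from its number $i$ of $\mathtt 1$'s and its number $u$ of symbols other than $\mathtt 0$. The pair $(i,u)$ has law $P_\pi$, and data processing finishes the proof. ∎

### 4.3 Two hard weight distributions

**Idea of the construction.** The count $i$ is what the algorithm of §4.1 uses. The count $u$ contains whatever else the shot reveals. If $\nu=0$ then $u=k$, and Lemma 8 gives nothing beyond the usual $1/\epsilon^2$. If $\nu n$ is large, we will see that $u$ adds almost no information. We describe $\pi_+-\pi_-$ through its generating polynomial, which should be small on the disc

$$D=\{x\in\mathbb C:|x-r|\le1-r\}.$$

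**Lemma 9.** *Let $L\ge2$, $1/L\le\theta\le1/2$, and $K=\lceil(\kappa+1)L/\theta\rceil$. There is a real polynomial $f(x)=\sum_{k\le K}f_kx^k$ with $|f_k|\le2$ for all $k$, $f(1)=0$, $f(0)=e^{-L}$, and*

$$\max_D|f|\le e^{-\kappa L+O(\theta L)}.$$

*Proof.* Let $\psi(x)=\frac{1+x}{1-x}$ and $F=e^{-L\psi}$. On the open unit disc $|F|\le1$, so the Taylor coefficients of $F$, which are real, have modulus at most $1$. Let $F_K(x)$ consist of the terms of degree less than $K$ in $F((1-\theta)x)$, and put $f(x)=(1-x)F_K(x)$. The first three properties are immediate.

On the closed unit disc, the discarded terms contribute at most

$$(1-\theta)^K/\theta\le Le^{-(\kappa+1)L}\le e^{-\kappa L}.$$

The Möbius map $\psi$ takes $(1-\theta)D$ to a disc symmetric about the real axis, whose leftmost point is $\psi((1-\theta)(2r-1))$. We have $\psi(2r-1)=\kappa$, and $\psi'\le\frac1{2(1-r)^2}$ on $[0,2r-1]$. So $\operatorname{Re}\psi\ge\kappa-O(\theta)$ on $(1-\theta)D$. Hence $|f|\le2\big(e^{-\kappa L+O(\theta L)}+e^{-\kappa L}\big)$ on $D$. Constant factors are absorbed because $\theta L\ge1$. ∎

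The next lemma controls the count $u$.

**Lemma 10.** *Let $f$ be a real polynomial of degree at most $K\le n$, and put $\Delta(i,u)=\sum_kf_k\,a_k(i)\,b_k(u)$. Then*

$$\sum_{i,u}\frac{\Delta(i,u)^2}{b_0(u)}\le\exp\Big(\frac{K^2}{(1-r)^2\,\nu n}\Big)\cdot\max_D|f|^2 .$$

*Proof.* Direct calculation gives

$$\frac{b_k(u)}{b_0(u)}=\frac{\binom uk}{\binom nk\nu^k}.\tag{1}$$

Let $X_1,\dots,X_n$ be independent Bernoulli($\nu$) variables, and let $u$ be their sum, which has law $b_0$. Then (1) is the average of $\prod_{l\in J}(X_l/\nu)$ over all $k$-element sets $J$.

Write $X_l/\nu=1+\sqrt{t/\nu}\,\chi_l$, where $\chi_l$ has mean $0$ and variance $1$. A fixed $j$-element set lies in a uniformly random $J$ with probability $\binom kj/\binom nj$. Expanding the products therefore gives

$$\frac{b_k(u)}{b_0(u)}=\sum_{j}\Big(\frac t\nu\Big)^{j/2}\frac{\binom kj}{\binom nj}\sum_{|I|=j}\ \prod_{l\in I}\chi_l .$$

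The products $\prod_{l\in I}\chi_l$ are orthonormal. So for each $i$,

$$\sum_u\frac{\Delta(i,u)^2}{b_0(u)}=\sum_{j=0}^K\Big(\frac t\nu\Big)^j\binom nj^{-1}s_{ij}^2,\qquad\text{where } s_{ij}=\sum_kf_k\binom kj a_k(i).\tag{2}$$

For $|y|=1$, put $x=r+(1-r)y\in D$. Then

$$\sum_is_{ij}y^i=\sum_k f_k\binom kj x^k=\frac{x^jf^{(j)}(x)}{j!}.$$

Bernstein's inequality says that a polynomial $g$ of degree at most $K$ satisfies $\max_D|g'|\le\frac K{1-r}\max_D|g|$. Applying it $j$ times, and using $|x|\le1$ and Parseval's identity, we get

$$\sum_is_{ij}^2\le\binom Kj^2(1-r)^{-2j}\max_D|f|^2.$$

Now sum (2) over $i$, using $t\le1$ and $\binom Kj/\binom nj\le(K/n)^j$. The total is at most

$$\max_D|f|^2\sum_j\binom Kj\Big(\frac K{(1-r)^2\nu n}\Big)^j=\max_D|f|^2\Big(1+\frac K{(1-r)^2\nu n}\Big)^K,$$

which implies the claim. ∎

**Proposition 11.** *There is a constant $c_0$ such that the following holds whenever $L\ge2$, $1/L\le\theta\le1/2$ and $\nu n\ge c_0L/\theta^4$. There are distributions $\pi_\pm$ on $\{0,\dots,n\}$ with*

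$$\pi_+(0)-\pi_-(0)=\Omega(e^{-L}/L^2),\qquad \mathrm H^2(P_{\pi_+},P_{\pi_-})\le e^{-2\kappa L+O(\theta L)}.$$

*Proof.* Take $f$ and $K$ from Lemma 9, and let $N=\lceil2(K+1)/(1-r)\rceil=O(L/\theta)$. For $c_0$ large enough, $N\le\theta^2\nu n$. Define

$$\pi_\pm(k)=\frac{1\pm f_k/2}{N}\qquad(0\le k<N).$$

These are probability distributions, since $|f_k|\le 2$ and $f(1)=0$. Also $\pi_+(0)-\pi_-(0)=e^{-L}/N=\Omega(e^{-L}/L^2)$. Write $P_\pm=P_{\pi_\pm}$. Then $P_+-P_-=\Delta/N$, which vanishes for $i>K$.

Call $u$ *typical* if $u\ge(1-\theta^2)\nu n$. Every $b_k$ stochastically dominates $\mathrm{Bin}(n,\nu)$. By the Chernoff bound, the atypical $u$ contribute at most $2e^{-\theta^4\nu n/2}$ to $\mathrm H^2$. This is at most $2e^{-2\kappa L}$ if $c_0\ge4\kappa$.

For typical $u$ and $k<N$, equation (1) gives

$$\frac{b_k(u)}{b_0(u)}=\prod_{l=0}^{k-1}\frac{u-l}{\nu(n-l)}\ge(1-2\theta^2)^N\ge e^{-4\theta^2N}.$$

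Next let $i\le K$. In independent trials with success probability $1-r$, the $(i+1)$st success occurs at trial $k+1$ with probability $(1-r)a_k(i)$. Its expected time is at most $N/2$. Markov's inequality gives $\sum_{k<N}a_k(i)\ge\frac1{2(1-r)}\ge1$. So for typical $u$ and $i\le K$,

$$P_+(i,u)+P_-(i,u)\ge\frac2N\,e^{-4\theta^2N}\,b_0(u).$$

Combining these estimates,

$$\mathrm H^2(P_+,P_-)\le 2e^{-2\kappa L}+\frac{e^{4\theta^2N}}{2N}\sum_{i,u}\frac{\Delta(i,u)^2}{b_0(u)} .$$

Both $\theta^2N$ and $K^2/(\nu n)$ are $O(\theta L)$. Lemmas 9 and 10 now give the result. ∎

*Proof of the lower bound in Theorem 1.* Let $\ell=\ln(1/\epsilon)$, and set

$$L=\ell-3\ln\ell,\qquad \theta=\max\{1/L,\ (c_0/\lambda)^{1/4}\}.$$

If $c_1$ is large enough, the hypotheses of Proposition 11 hold, and $\pi_+(0)-\pi_-(0)=\Omega(\epsilon\ell)$ exceeds $2\epsilon$. By Lemma 8, the number of shots is at least $\frac19e^{2\kappa L-O(\theta L)}$. Finally, $e^{2\kappa L}=\epsilon^{-a}\ell^{-3a}$ and $\theta L\le1+(c_0/\lambda)^{1/4}\ell$. ∎

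## 5 Adaptive learners

### 5.1 Individual Recovery

Suppose $\nu\le1/4$, so that $\frac12+\gamma\le1$. Lemma 6 with $T=B$ gives $\mathbf E[G_B^2]\le1$. Thus any prescribed $p(B)$ can be estimated from $O(1/\epsilon^2)\log(1/\delta)$ shots.

To serve many strings at once, we draw $T$ from a distribution $\xi$, afresh for each shot. Fix a number $z<1$ with $z\ge\max\{\frac12+\gamma,\ r\}$, and define

$$W(B)=\mathop{\mathbf E}_{C\sim p}\big[z^{d(B,C)}\big],\qquad \Gamma_\xi(B)=\mathop{\mathbf E}_{T\sim\xi}\big[(1+\gamma)^{-d(B,T)}\big].$$

The first quantity measures how much error mass lies near $B$, and it satisfies $W(B)\ge p(B)$. The second measures how often we tune near $B$.

**Lemma 12.** *In a shot tuned to $T\sim\xi$, the random variable*

$$G'_B=\frac{(1+\gamma)^{-d(B,T)}}{\Gamma_\xi(B)}\,G_B$$

*has mean $p(B)$ and second moment at most $W(B)/\Gamma_\xi(B)$.*

*Proof.* The prefactor has mean $1$, and $\mathbf E[G_B\mid T]=p(B)$. By Lemma 6, $\mathbf E[G_B^2\mid T]\le(1+\gamma)^{d(B,T)}W(B)$. Multiply by the squared prefactor and average over $T$. ∎

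If $z\le1/(1+\gamma)$, the choice $\xi=p$ makes every one of these second moments at most $1$. To find a substitute for $p$, we need only rough estimates of $W$.

**Lemma 13.** *From $O(1/\epsilon)\log(1/\delta_0)$ random shots one can compute estimates $\widehat W(B)$ with the following property. Call $B$ accepted if $\widehat W(B)\ge3\epsilon/4$. For each fixed $B$, except with probability $\delta_0$:*

- *if $W(B)\ge\epsilon$, then $B$ is accepted;*
- *if $B$ is accepted, then $W(B)\ge\epsilon/2$ and $\frac12W(B)\le\widehat W(B)\le\frac32W(B)$.*

*Proof.* Let $\zeta=(z-r)/(1-r)\in[0,1]$. By Fact 5, the $[0,1]$-valued variable $\zeta^{N_B}$ has mean $W(B)$. Let $\widehat W(B)$ be its empirical mean. The Chernoff bound gives $|\widehat W(B)-W(B)|\le\frac14\max\{W(B),\epsilon\}$ except with probability $\delta_0$. Both claims follow. ∎

### 5.2 Population Recovery

Both algorithms in Theorem 2 use the following *estimation round*. Its input is a list $\mathcal L$ of accepted strings, for which we assume the conclusions of Lemma 13, and a set $\mathcal T$ of allowed tunings. If $\mathcal L$ is empty, there is nothing to do.

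1. By linear programming, find a distribution $\xi$ on $\mathcal T$ such that $\Gamma_\xi(B)\ge\widehat W(B)/3$ for all $B\in\mathcal L$.
2. Take $O(1/\epsilon^2)\log(2|\mathcal L|/\delta)$ shots, each tuned to an independent draw from $\xi$.
3. For each $B\in\mathcal L$, estimate $p(B)$ by applying median-of-means to $G'_B$.

If Step 1 is feasible, Lemma 12 bounds every second moment by $3W(B)/\widehat W(B)\le6$. All estimates are then within $\epsilon$, except with probability $\delta/2$. It remains to build the lists and check feasibility. The algorithms abort if a linear program is infeasible or a list exceeds the size bound proved for it.

*Proof of Theorem 2(a).* For $\nu\le1/7$ we have $\gamma\le1/4$ and $r\le5/7$. So $z=3/4$ is admissible, and $z\le1/(1+\gamma)$. Let $R=\lceil\log_{1/z}(4/\epsilon)\rceil$.

In the first round, take random shots. Starting from the empty prefix, extend each surviving prefix by one letter in all four ways, and keep the accepted extensions. Let $\mathcal L$ be the surviving strings of length $n$.

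A prefix $B$ with $W(B)\ge\epsilon/2$ satisfies $\Pr_{C\sim p}[d(B,C)\le R]\ge\epsilon/4$. A Hamming ball of radius $R$ contains at most $(3n+1)^R$ strings. Hence there are at most $Q=\frac4\epsilon(3n+1)^R$ such prefixes of each length.

Apply Lemma 13 with $\delta_0=\delta/(8nQ)$ to all one-letter extensions of these prefixes. This family does not depend on the data, so the lemma's conclusions hold throughout it except with probability $\delta/2$. In that case, by induction on length, the algorithm examines only members of the family. Thus $|\mathcal L|\le Q$. Moreover $\mathcal L$ contains every $B$ with $p(B)\ge\epsilon$, because all prefixes of such a string have $W\ge\epsilon$.

The second round is the estimation round, with $\mathcal T$ the set of strings within distance $R$ of $\mathcal L$. To see that Step 1 is feasible, start from $p$ and move any mass outside $\mathcal T$ to an arbitrary point of $\mathcal T$. For $B\in\mathcal L$, the resulting $\xi$ satisfies

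$$\Gamma_\xi(B)\ge W(B)-z^R\ge W(B)-\frac\epsilon4\ge\frac{W(B)}2\ge\frac{\widehat W(B)}3 .$$

Output the estimates on $\mathcal L$, and $0$ elsewhere. The resource bounds follow from $\log Q=O(\log n\log\frac1\epsilon)$ and $|\mathcal T|\le Q(3n+1)^R$. ∎

*Proof of Theorem 2(b).* For $\nu\le1/9$ we have $\gamma\le3/16$ and $r\le19/27$. So $z=19/27$ is admissible, and $z(1+\gamma)^2\le 6859/6912<1$.

First suppose that a list $\mathcal L_0$ of candidates is given. Apply Lemma 13 with fresh random shots, and let $\mathcal L$ be the accepted candidates. The others have $p(B)<\epsilon$ and receive the estimate $0$. Then run the estimation round with $\mathcal T=\mathcal L$.

For feasibility, let $T(C)$ be a member of $\mathcal L$ nearest to $C$, and let $\xi$ be the law of $T(C)$ for $C\sim p$. For $B\in\mathcal L$, the triangle inequality gives $d(B,T(C))\le2d(B,C)$. Hence $\Gamma_\xi(B)\ge W(B)\ge\widehat W(B)/3$. So two rounds estimate every rate in $\mathcal L_0$ to within $\epsilon$, using $O(1/\epsilon^2)\log(2|\mathcal L_0|/\delta)$ shots and polynomial time.

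Now place the qubits at the leaves of a balanced binary tree, and process its levels from the bottom up. Each node corresponds to a block of qubits. The candidates at a leaf are the four letters. The candidates at an internal node are all concatenations of survivors from its two children. Estimate their marginals to within $\epsilon/3$ as above, with failure probability $\delta/(2n)$ per node. Keep those with estimate at least $2\epsilon/3$.

If no node fails, every string of marginal mass at least $\epsilon$ survives, and every survivor has mass at least $\epsilon/3$. So every candidate list has size at most $9/\epsilon^2$, and the estimates at the root, extended by zero, have precision $\epsilon$. Blocks on the same level are disjoint, so they can share the same shots. There are $O(\log n)$ levels, which gives the stated bounds. ∎

## 6 A limit to adaptivity

We now prove Theorem 3. A learner can simulate a larger miss rate by discarding clicks at random. It therefore suffices to treat $\nu=1/4$ and $\nu=0.24$.

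### 6.1 A one-qubit calculation

For a signed measure $\mu$ on error strings, let $M_S\mu$ be the induced signed measure on the outcomes of the shot $S$. For a distribution $q$ of full support, put

$$I_S(\mu,q)=\sum_y\frac{(M_S\mu)(y)^2}{(M_Sq)(y)} .$$

This quantity is multiplicative over tensor products. By Cauchy–Schwarz, it is at most $\sum_C\mu(C)^2/q(C)$.

Let $\mathsf u$ be the uniform distribution on $\Sigma$. For $b\in\Sigma$, define a perturbation $\mu_b$ and a distribution $q_b$ by

$$\mu_b(c)=\begin{cases}1&c=b,\\-1/4&c\ne b,\end{cases}\qquad q_b(c)=\begin{cases}1/2&c=b,\\1/6&c\ne b.\end{cases}$$

Note that $|\mu_b|\le2q_b$. The induced (click, silent) masses are as follows.

| | $M_S\mu_b$ | $M_S\mathsf u$ | $M_Sq_b$ |
|---|---|---|---|
| $b\notin S$ | $\big(-\frac t2,\ \frac{1+2t}4\big)$ | $\big(\frac t2,\ 1-\frac t2\big)$ | $\big(\frac t3,\ 1-\frac t3\big)$ |
| $b\in S$ | $\big(\frac{3t}4,\ \frac{1-3t}4\big)$ | $\big(\frac t2,\ 1-\frac t2\big)$ | $\big(\frac{2t}3,\ 1-\frac{2t}3\big)$ |

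In both rows,

$$I_S(\mu_b,\mathsf u)=\alpha:=\frac{1+12t}{8(2-t)} .$$

Against $q_b$, the two rows differ:

$$I_S(\mu_b,q_b)=\begin{cases}\beta_{\rm dark}:=\dfrac{3+48t}{16(3-t)}&b\notin S,\\[8pt] \beta_{\rm bright}:=\dfrac{6+45t}{32(3-2t)}&b\in S.\end{cases}$$

Put $\beta=\frac12(\beta_{\rm dark}+\beta_{\rm bright})$ and

$$s=\frac{\ln(1/(\alpha\beta))}{\ln(4\alpha/\beta)}.$$

The values we need are:

| $\nu$ | $\alpha$ | $\beta_{\rm dark}$ | $\beta_{\rm bright}$ | $\alpha\beta$ | $s$ |
|---|---|---|---|---|---|
| $1/4$ | $1$ | $13/12$ | $53/64$ | $367/384$ | $0.0316\ldots$ |
| $0.24$ | $253/248$ | $141/128$ | $1005/1184$ | $0.9948\ldots$ | $0.0036\ldots$ |

In both cases $\beta<\alpha$ and $\alpha\beta<1$. We will prove a lower bound of $\Omega\big(\epsilon^{-2-s}/\log(1/\epsilon)\big)$, which implies Theorem 3.

### 6.2 Targets that cannot share shots

For $B\in\Sigma^w$, write $\mu_B=\bigotimes_j\mu_{B_j}$ and $q_B=\bigotimes_jq_{B_j}$. Let $K=\lfloor(\alpha/\beta)^{w/2}\rfloor$.

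**Lemma 14.** *There are strings $B^1,\dots,B^K\in\Sigma^w$ such that every $w$-qubit pair shot $S$ satisfies*

$$\sum_{i=1}^K\min\big\{\alpha^w,\ K\cdot I_S(\mu_{B^i},q_{B^i})\big\}\le(2w+2)\,\alpha^w .$$

*Proof.* Choose the strings independently and uniformly. Fix $S$, and let $X_i\in[0,1]$ be the $i$th summand divided by $\alpha^w$. Each coordinate of $B^i$ is dark with probability $1/2$, independently, so $\mathbf E\,I_S(\mu_{B^i},q_{B^i})=\beta^w$. Hence $\sum_i\mathbf E X_i\le K^2(\beta/\alpha)^w\le1$.

Since $e^x\le1+(e-1)x$ on $[0,1]$, independence gives $\mathbf E\exp(\sum_iX_i)\le e^{e-1}<e^2$. So $\sum_iX_i>2w+2$ with probability less than $e^{-2w}$. There are only $6^w<e^{2w}$ shots, and a union bound finishes the proof. ∎

*Proof of Theorem 3.* Let $w$ be the largest integer with $(4\alpha/\beta)^{w/2}\le1/(48\epsilon)$. Then $w+1\le\log_2(1/\epsilon)\le n$. We use $w+1$ qubits and leave the others free of errors.

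Let $g=(1,-1,0,0)$, a signed measure on $\Sigma$. With the strings of Lemma 14, define

$$p_0=\Big(\frac12\,\mathsf u^{\otimes w}+\frac1{2K}\sum_{i=1}^Kq_{B^i}\Big)\otimes\mathsf u,\qquad p_i=p_0+3\epsilon\,\mu_{B^i}\otimes g\quad(1\le i\le K).$$

Each perturbation has total mass zero. Since $|g|\le4\mathsf u$ and $K2^w\le1/(48\epsilon)$,

$$|p_i-p_0|\le12\epsilon\,2^w\,q_{B^i}\otimes\mathsf u\le24\epsilon K2^w\,p_0\le\tfrac12p_0 .$$

So $p_i$ is a probability distribution, and $p_i\ge p_0/2$. It differs from $p_0$ by $3\epsilon$ at the string $(B^i,0)$.

Fix a shot $S$, and let $S'$ be its restriction to the first $w$ qubits. We have both

$$p_i\ge\tfrac14\,\mathsf u^{\otimes(w+1)}\qquad\text{and}\qquad p_i\ge\tfrac1{4K}\,q_{B^i}\otimes\mathsf u .$$

The last qubit contributes a factor of at most $\sum_cg(c)^2/\mathsf u(c)=8$ to $I_S$. Bounding relative entropy by $\chi^2$-divergence gives

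$$\mathrm{KL}(M_Sp_0\,\|\,M_Sp_i)\le I_S(p_i-p_0,\,p_i)\le288\,\epsilon^2\min\big\{\alpha^w,\ K\cdot I_{S'}(\mu_{B^i},q_{B^i})\big\}.$$

By Lemma 14, for every $S$, the average of the left side over $i$ is

$$O\big(\epsilon^2w\,\alpha^w/K\big)=O\big(\epsilon^2w\,(\alpha\beta)^{w/2}\big)=O\big(\epsilon^{2+s}\log(1/\epsilon)\big).\tag{3}$$

Consider a learner who takes $m$ adaptively chosen shots $S^1,\dots,S^m$. Let $\mathbb P_i$ be the law of her transcript under $p_i$, including her random seed. The chain rule gives

$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_i)=\sum_{l=1}^m\mathop{\mathbf E}_{\mathbb P_0}\mathrm{KL}(M_{S^l}p_0\,\|\,M_{S^l}p_i).$$

The expectation is under the same law for every $i$. So we may average over $i$ and apply (3) to each shot.

On the other hand, no output has precision $\epsilon$ for both $p_0$ and $p_i$. Thus $\mathbb P_0$ and $\mathbb P_i$ are at total variation distance at least $1/3$, and Pinsker's inequality gives $\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_i)\ge2/9$. We conclude that $2/9\le m\cdot O(\epsilon^{2+s}\log(1/\epsilon))$. ∎

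**Remark 15.** The proof applies even if the learner is handed the strings $(B^i,0)$ and asked only for their rates. At $\nu=1/4$ we have $K=\Theta(\epsilon^{-s})$, and the bound reads $\Omega\big(K/(\epsilon^2\log K)\big)$. For this list of strings, running a separate experiment for each is optimal up to logarithmic factors.

## 7 Further extensions: multiplicative error and general channels

### 7.1 Multiplicative error

Suppose the learner is promised that $1-p(0^n)\le\eta$, and must achieve precision $\epsilon\eta$. Then the lower bounds of Theorems 1 and 3 hold with an additional factor $1/\eta$.

To see this, replace each hard channel $p$ by $(1-\eta)\delta_{0^n}+\eta p$. The differences between error rates are multiplied by $\eta$. By joint convexity, the squared Hellinger distance and the relative entropy of each shot are multiplied by at most $\eta$. The rest of each proof is unchanged. So the $O(\frac1{\epsilon^2\eta})\log(n/\epsilon)$ guarantee of [FO21] also depends on heralding.

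### 7.2 Pauli error rates of general channels

Our upper bounds apply to the Pauli error rates of an arbitrary channel, by the twirling argument of [FO21, §6.1]. Conjugating $\rho_j$ and $|\phi_j\rangle\langle\phi_j|$ by the same uniformly random Pauli operator turns a shot into another shot. Its outcomes are distributed as those of the original shot on the twirled channel. No extra rounds are needed.

### 7.3 Final remarks

Let $\nu^*$ be the supremum of the miss rates at which adaptive learners can achieve precision $\epsilon$ with $\epsilon^{-2}\operatorname{polylog}(n/\epsilon)$ shots. We have shown that $1/7\le\nu^*\le0.24$. Its exact value remains open, as does the adaptive exponent above it.

Our lower bounds are worst-case statements whose hard channels are built around random Pauli strings. They do not cover a promise that all errors have low weight. Nor do they cover learners who apply the channel several times before measuring.
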